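# BOUNDS WITHIN TWO PERCENT ON AN ASYMPTOTIC MINIMAX RISK (GAUSSIAN REGRESSION AT A POINT OVER THE SECOND-ORDER TAYLOR CLASS)

Claude

*Autonomous unpublished manuscript*

A regression function is observed with standard normal errors at $n$ equally spaced points, and its Taylor remainder at the center of the design is at most $Bx^2/2$. Brown and Low showed that the minimax mean squared error at the center is asymptotically at least $0.361B^{2/5}n^{-4/5}$. The best linear estimator has constant $0.4364$. We prove that the normalized minimax risk eventually lies between $0.413$ and $0.4203$. The lower bound comes from an information inequality for several parallel curves of parameters. The upper bound comes from an explicit estimator, the average of two kernel estimates corrected by a sine of their difference.

**0. Introduction.** Brown and Low (1991) compare several lower bounds on the minimax risk under quadratic loss. In their principal application one observes independent $X_i\sim N(f(y_i),1)$ at $y_i=-1/2+i/(n+1)$, $i=1,\dots,n$. The derivative $f'(0)$ exists and, for a known fixed $B>0$,

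$$|f(x)-f(0)-f'(0)x|\le Bx^2/2. \tag{0.1}$$

Let $M_n$ be the minimax risk for estimating $f(0)$ under squared error loss. Write $M^*$ and $M^{**}$ for the lower and upper limits of $n^{4/5}B^{-2/5}M_n$.

The hardest-linear-family method of Donoho and Liu (1991) gives $M^*\ge0.352$; see also Fan (1993). Brown and Low reach $M^*\ge 0.361$ by applying the information inequality along a curve. In the other direction, the best linear estimator uses the Epanechnikov kernel and gives $M^{**}\le\frac34 15^{-1/5}\approx0.4364$. [See Sacks and Ylvisaker (1978) and Fan (1993).] Sacks and Strawderman (1982) showed that nonlinear estimators can improve on linear minimax estimators in problems of this kind. More recently, Young (2026) used an augmented van Trees inequality to bracket the risk within a factor $1.37$ over the smaller class of functions with Lipschitz derivative. For the class (0.1) we know of no published lower bound better than $0.361$.

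Our main result is

$$0.413<M^*\le M^{**}<0.4203. \tag{0.2}$$

The ratio of these bounds is less than $1.018$, whereas $0.4364/0.361\approx1.21$.

Section 1 gives the information inequality we use. Sections 2 and 3 treat two small Gaussian problems, one for each side of (0.2). Section 4 applies them to regression, and also answers a question of Brown and Low about rectangular subfamilies. The numerical work consists of finitely many evaluations of elementary functions and normal probabilities. Computed decimals are rounded in the last place shown.

**1. An information inequality for parallel curves.** Let $\mathcal H$ be a finite-dimensional Euclidean space and $J$ a random index with finitely many values. Given $J=j$, let $\xi\sim N(\mu_j,\tau^2)$. One observes only $Y$ and wishes to estimate $\theta$, where

$$Y=\phi_J+F(\xi)+W,\qquad \theta=a_J+\vartheta(\xi).$$

Here $\phi_j\in\mathcal H$, $a_j\in\mathbb R$, and $W$ is standard normal in $\mathcal H$ and independent of $(J,\xi)$. The functions $F\colon\mathbb R\to\mathcal H$ and $\vartheta\colon\mathbb R\to\mathbb R$ are bounded, continuous and piecewise linear with finitely many pieces.

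Define

$$r=E\operatorname{Var}(a_J\mid\xi,Y),\qquad C=E\operatorname{Cov}\bigl(a_J,\ \mu_J/\tau^2-\langle\phi_J,F'(\xi)\rangle\bigm|\xi,Y\bigr).$$

The pair $(\xi,Y)$ is equivalent to $(\xi/\tau,Y-F(\xi))$. Hence $r$ does not depend on $F$. It is the Bayes risk for estimating $a_J$ when the vector

$$V_J=(\mu_J/\tau,\phi_J) \tag{1.1}$$

is observed in standard normal noise.

*The inequality.* Every estimator $\delta(Y)$ satisfies

$$E(\delta-\theta)^2\ge r+\frac{(E\vartheta'(\xi)+C)^2}{\tau^{-2}+E\|F'(\xi)\|^2}. \tag{1.2}$$

To prove this, assume $E\delta^2<\infty$, since otherwise the left side is infinite. Put $m(\xi,Y)=E(\theta\mid\xi,Y)$. Then

$$E(\delta-\theta)^2=r+E(\delta-m)^2. \tag{1.3}$$

Let $p_j(\xi,y)$ be the joint density of $(J,\xi,Y)$, let $p=\sum_jp_j$, and let

$$s_j=\partial_\xi\log p_j=-(\xi-\mu_j)/\tau^2+\langle y-\phi_j-F(\xi),F'(\xi)\rangle.$$

Independence of $W$ gives $Es_J^2=\tau^{-2}+E\|F'(\xi)\|^2$. Differentiating $m=\vartheta+\sum_j a_jp_j/p$ gives

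$$\partial_\xi m=\vartheta'+\operatorname{Cov}(a_J,s_J\mid\xi,Y).$$

Terms of $s_j$ which are free of $j$ do not affect this covariance. Thus $\partial_\xi m$ is bounded and has expectation $E\vartheta'+C$. For fixed $y$, the function $m$ is bounded and $p\to0$ as $|\xi|\to\infty$. Integration by parts therefore yields

$$E[(\delta-m)s_J]=\iint(\delta-m)\,\partial_\xi p\,d\xi\,dy=E\vartheta'+C.$$

The Cauchy–Schwarz inequality and (1.3) now give (1.2).

*Relation to earlier bounds.* When $J$ is constant, (1.2) is the inequality of Van Trees (1968); see also Borovkov and Sakhanienko (1980) and Gill and Levit (1995). The proof above applies their argument to the data-dependent target $m$. Derivatives and finite differences have been combined in Bayes risk bounds before, for example by Bell and Van Trees (2006). In (1.2) the uncertainty about the choice of curve enters through its exact Bayes risk $r$.

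**2. A four-point Gaussian example.** Let $J$ equal $\pm1$ with probability $0.265$ each and $\pm2$ with probability $0.235$ each. Observe $Z\sim N(V_J,I)$, where $V_{-j}=-V_j$, and estimate $a_J$, where $a_{-j}=-a_j$. Suppose that

$$\langle V_1,V_2\rangle=0,\quad \|V_1\|^2=3.2,\quad \|V_2\|^2\le0.522,\quad a_1=1,\quad a_2^2\ge0.1144. \tag{2.1}$$

We show that the Bayes risk satisfies

$$r>0.22639. \tag{2.2}$$

*An integral for the risk.* Lengthening $V_2$ cannot increase $r$, because the original experiment can be recovered by rescaling one coordinate and adding independent noise. So take $\|V_2\|^2=0.522$. Put

$$u=\langle V_1,Z\rangle,\qquad v=\langle V_2,Z\rangle,\qquad p=0.53e^{-1.6},\qquad q=0.47e^{-0.261}.$$

The marginal density of $Z$ relative to $N(0,I)$ is $D=p\cosh u+q\cosh v$. The posterior variance of $a_J$, multiplied by $D^2$, is

$$p^2+a_2^2q^2+pq\{(1+a_2^2)\cosh u\cosh v-2a_2\sinh u\sinh v\}.$$

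The last term is odd in $u$ and contributes nothing to the risk. With $\varphi_s$ denoting the $N(0,s)$ density, it follows that

$$r\ge r_0=\iint H(u,v)\varphi_{3.2}(u)\varphi_{0.522}(v)\,du\,dv,$$

where

$$H(u,v)=\frac{p^2+0.1144q^2+1.1144\,pq\cosh u\cosh v}{p\cosh u+q\cosh v}.$$

*A finite sum which bounds the integral.* We use Theorem 5.1 of Trefethen and Weideman (2014). Suppose $w$ is analytic in the strip $|\operatorname{Im}z|<b$, tends to zero uniformly there as $|z|\to\infty$, and satisfies $\int|w(x+iy)|\,dx\le K$ for $|y|<b$. Then, for any $h>0$,

$$\Bigl|h\sum_{k\in\mathbb Z}w(kh)-\int w\Bigr|\le\frac{2K}{e^{2\pi b/h}-1}.$$

By translation the same holds for the midpoint nodes $(k+\frac12)h$.

Take $b=1.45<\pi/2$. For $|y|<b$,

$$|\cosh(x+iy)|\le\cosh x,\qquad \operatorname{Re}\cosh(x+iy)\ge\cos b\cosh x,$$

and $|\varphi_s(x+iy)|\le e^{b^2/(2s)}\varphi_s(x)$. Thus $H$ is analytic in either variable in this strip when the other is real, and moving off the real axis multiplies its modulus by at most $1/\cos b$. The midpoint rule in either variable consequently has relative error at most

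$$\frac{2e^{b^2/(2s)}}{(e^{2\pi b/h}-1)\cos b}.$$

This is less than $0.0003$ both for $(s,h)=(3.2,0.8)$ and for $(s,h)=(0.522,0.7)$. Applying the bound in each variable in turn shows that the double midpoint sum is at most $(1.0003)^2r_0$.

All terms of that sum are positive and $H$ is even in each variable. The sum is therefore at least

$$\sum_{l=0}^3 1.4\,\varphi_{0.522}(v_l)\,T(v_l),\qquad T(v)=\sum_{k=0}^9 1.6\,\varphi_{3.2}(u_k)H(u_k,v), \tag{2.3}$$

where $u_k=0.4+0.8k$ and $v_l=0.35+0.7l$.

TABLE 1
*Terms of the sum (2.3)*

| $v_l$ | 0.35 | 1.05 | 1.75 | 2.45 |
|---|---|---|---|---|
| $1.4\,\varphi_{0.522}(v_l)$ | 0.687455 | 0.268889 | 0.041137 | 0.002462 |
| $T(v_l)$ | 0.215725 | 0.243228 | 0.291008 | 0.348719 |

By Table 1, the sum (2.3) exceeds $0.22653$. Hence $r_0>0.22653/(1.0003)^2$, which proves (2.2).

**3. Two biased normal observations.** Let $(A_0,A_1)$ be bivariate normal with means $\theta+\beta_0$ and $\theta+\beta_1$, where $\theta\in\mathbb R$. Suppose that

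$$\begin{gathered}\operatorname{Var}A_0=\tfrac25,\qquad \operatorname{Cov}(A_0,A_1)=\tfrac{12}{49},\qquad \operatorname{Var}A_1=\tfrac{2703}{12005},\\ |\beta_0|\le b_0=\tfrac9{40},\qquad |\beta_1|\le b_1=\tfrac9{40}+\tfrac{25}{49}.\end{gathered} \tag{3.1}$$

In the spirit of Sacks and Strawderman (1982), we add a nonlinear term to a linear estimator of $\theta$. Let

$$\delta=\tfrac12(A_0+A_1)-0.228\sin\bigl(2.7(A_1-A_0)\bigr). \tag{3.2}$$

We show that, throughout (3.1),

$$E(\delta-\theta)^2<0.42025. \tag{3.3}$$

*The risk function.* Put $L=\frac12(A_0+A_1)-\theta$ and $U=2.7(A_1-A_0)$. Their means are $y=(\beta_0+\beta_1)/2$ and $x=2.7(\beta_1-\beta_0)$, and

$$\operatorname{Var}L=0.278738,\qquad s=\operatorname{Var}U=0.986776,\qquad \operatorname{Cov}(L,U)=-0.236039.$$

The normal characteristic function gives

$$E(L\sin U)=e^{-s/2}\{y\sin x+\operatorname{Cov}(L,U)\cos x\},\qquad E\sin^2U=\tfrac12(1-e^{-2s}\cos2x).$$

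With $\gamma=0.228e^{-s/2}=0.139206$, the risk is therefore

$$R(x,y)=0.304730+y^2-2\gamma y\sin x+0.065716\cos x-0.003612\cos2x. \tag{3.4}$$

Equivalently, $R=(y-\gamma\sin x)^2+S(x)$, where

$$S(x)=\text{constant}+0.06572\cos x+0.01215\cos^2x.$$

The function $S$ is decreasing on $[0,\pi]$.

*Reduction to one edge.* Since $R(-x,-y)=R(x,y)$, take $x\ge0$. The constraints give

$$x<2.6,\qquad |y-x/5.4|\le b_0,\qquad y\le b_1-x/5.4.$$

Let $x_1=2.7(b_1-b_0)=1.377551$.

For $x\le x_1$ we have $x/5.4\ge\gamma\sin x$. The risk is then largest at $y=b_0+x/5.4$.

For $x\ge x_1$ we have $y>0$, so

$$-\gamma<y-\gamma\sin x\le b_1-x/5.4-\gamma\sin x.$$

The right side decreases in $x$ because $\gamma<1/5.4$, and at $x_1$ it equals $0.3435>\gamma$. Since $S$ also decreases, the risk on this range is at most $R(x_1,b_0+x_1/5.4)$.

It remains to maximize $Q(x)=R(x,b_0+x/5.4)$ over $[0,x_1]$.

*The maximum.* On this interval, which lies in $[0,\pi/2)$,

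$$Q'''(x)=2\gamma(b_0+x/5.4)\cos x+(0.2204-0.0578\cos x)\sin x>0.$$

Evaluation of (3.4) and its derivatives gives

$$Q(0.28)<0.42018,\qquad -0.0002<Q'(0.28)<0,\qquad Q''(0.28)<-0.05,\qquad Q(x_1)<0.42003.$$

Thus $Q$ is concave on $[0,0.28]$. Its tangent at $0.28$ bounds it there by $0.42018+0.28(0.0002)<0.42025$.

On $[0.28,x_1]$ the convex function $Q'$ starts negative, so it changes sign at most once, from negative to positive. The maximum of $Q$ on this interval is therefore at an endpoint. This proves (3.3).

**4. Nonparametric regression.** Return to the model (0.1). Set

$$\varepsilon=(B/n^2)^{1/5},\qquad h=(nB^2)^{-1/5},\qquad t_i=y_i/h.$$

Then $Bh^2=\varepsilon$ and $nh\varepsilon^2=1$, and the normalized minimax risk is $M_n/\varepsilon^2$.

Replace $X_i$ by $X_i/\varepsilon$ and $f$ by $t\mapsto f(ht)/\varepsilon$. The remainder bound becomes $t^2/2$ and the noise variance becomes $\varepsilon^{-2}$. For every continuous $w$ with compact support,

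$$\varepsilon^2\sum_iw(t_i)\longrightarrow\int w. \tag{4.1}$$

Inner products below are those of $L^2(\mathbb R)$. Both bounds are built from the truncated parabolas used by Brown and Low. We index them by half-width, $g_b(t)=(b^2-t^2)^+/2$. For $b\le c$,

$$\int g_b=\frac{2b^3}3,\qquad \int\frac{t^2}2g_b=\frac{b^5}{15},\qquad \langle g_b,g_c\rangle=\frac{b^3c^2}3-\frac{b^5}{15}. \tag{4.2}$$

For $b<c$, the function $\psi_{b,c}=2(g_c-g_b)/(c^2-b^2)$ equals $1$ on $[-b,b]$ and vanishes outside $[-c,c]$.

*Passage to a Gaussian limit.* Let $\mathcal H$ be spanned by finitely many distinct $g_b$. Consider a prior on a bounded subset of $\mathcal H$ whose members satisfy

$$|f(t)-f(0)|\le t^2/2\quad\text{for all }t. \tag{4.3}$$

Such functions have $f'(0)=0$ and belong to the rescaled class.

The least squares estimate of their coefficient vector is sufficient. It is normal and unbiased with covariance $G_n^{-1}$, where by (4.1) $G_n$ tends to the nonsingular Gram matrix $G$ of the $g_b$. Its law therefore converges in total variation, uniformly in $f$, to the corresponding normal law with covariance $G^{-1}$. Since $f(0)$ is bounded, estimators may be restricted to a bounded interval, and the Bayes risks converge.

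Consequently $M^*$ is at least the Bayes risk for estimating $f(0)$ from $Y=f+W$, with $W$ standard normal in $\mathcal H$.

*The prior.* Let $\mathcal H$ be spanned by $g_{1.45},g_2,g_{3.2},g_{3.7}$. Put $\psi=\psi_{2,3.2}$ and $\chi=\psi_{3.2,3.7}$. From (4.2),

$$\|\psi\|^2=4.896568,\qquad \int\psi=5.292308,\qquad \|\chi\|^2=6.745586.$$

Define $\tau$ by $\tau^{-2}=16/3-\|\psi\|^2=0.436765$.

Introduce the bilinear form $[f,g]=\langle f,g\rangle-\frac3{16}\int f\int g$. Then

$$[g_2,g_2]=\tfrac{16}5,\qquad [g_{1.45},g_2]=1.605101,\qquad [g_{1.45},g_{1.45}]=0.934753.$$

Let

$$f_1=g_2,\qquad f_2=(1+\eta)g_{1.45}-\eta g_2,\qquad f_{-j}=-f_j,$$

where $\eta=1.006397$ is defined by the exact equation $[f_1,f_2]=0$. Put

$$\mu_j=\tfrac3{16}\int f_j,\qquad \phi_j=f_j-\mu_j\psi,\qquad a_j=\phi_j(0).$$

Then $\mu_1=a_1=1$ exactly, and

$$\mu_2=-0.241803,\quad a_2=0.338234,\quad f_2(0)=0.096431,\quad [f_2,f_2]=0.521897. \tag{4.4}$$

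Let $F$ be the continuous curve with $F(0)=0$ and

$$F'(\xi)=\begin{cases}\psi,&|\xi|<4.12,\\ 0.8\chi,&4.12<|\xi|<6.27625,\\ 0,&|\xi|>6.27625.\end{cases}$$

Let $\vartheta(\xi)$ be the value of the function $F(\xi)$ at $t=0$. Give $J$ the distribution of Section 2 and, given $J=j$, let $\xi\sim N(\mu_j,\tau^2)$. The prior is the law of $f=\phi_J+F(\xi)$.

On the event $|\xi|<4.12$, this $f$ is one of four shapes $f_J$ plus an independent normal multiple of the plateau $\psi$. The plateau obscures the level of the shape and so makes the four shapes harder to distinguish.

To check (4.3), write $f=\phi_j+x\psi+z\chi$, where $|x|\le4.12$ and $|z|\le1.725$. The difference $f(0)-f(t)$ is a continuous piecewise linear function of $t^2$. It vanishes at $0$ and is constant for $|t|\ge3.7$. At the knots $|t|=1.45,\ 2,\ 3.2,\ 3.7$ its values are

$$\pm1.45^2/2,\qquad f_j(0),\qquad a_j+x,\qquad a_j+x+z.$$

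Their absolute values are at most $1.45^2/2$, $2$, $5.12$ and $6.845$. These are the values of $t^2/2$ at the knots, so (4.3) holds.

*The lower bound.* Since $\psi=1$ on the support of $f_j$, we have $\langle f_j,\psi\rangle=16\mu_j/3$. Hence, with $V_j$ as in (1.1),

$$\langle\phi_j,\psi\rangle=\mu_j/\tau^2,\qquad \langle V_j,V_l\rangle=[f_j,f_l]. \tag{4.5}$$

By (4.4) and the choice of $\eta$, conditions (2.1) hold. Thus the first term in (1.2) exceeds $0.22639$.

For the second term we need three probabilities, each a combination of normal tail areas:

$$\begin{gathered}P(|\xi|<4.12)=0.98605,\qquad P(4.12<|\xi|<6.27625)=0.01380,\\ P(|\xi|>4.12,\ |J|=2)<0.0034.\end{gathered}$$

Since $\chi=1$ on the support of $\phi_j$, we have $\langle\phi_j,\chi\rangle=\mu_j(16/3-\int\psi)$. Together with (4.5), this gives

$$\mu_j/\tau^2-\langle\phi_j,F'(\xi)\rangle=\kappa(\xi)\mu_j,$$

where $\kappa$ equals $0$, $0.4039$ and $0.4368$ on the three successive ranges of $|\xi|$.

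For any two random variables, $4\operatorname{Cov}(a,\mu)\ge-E(a-\mu)^2$. Apply this conditionally on $(\xi,Y)$, and note that $a_1=\mu_1$ and $(a_2-\mu_2)^2<0.337$. The result is

$$C\ge-\tfrac14E\bigl[\kappa(\xi)(a_J-\mu_J)^2\bigr]\ge-\tfrac14(0.437)(0.337)(0.0034)>-0.00013.$$

Allowing for rounding in the probabilities, we obtain

$$E\vartheta'+C>0.98604+0.8(0.01379)-0.00013>0.9969$$

and

$$\tau^{-2}+E\|F'\|^2<0.43677+(0.98606)(4.89657)+(0.01381)(0.64)(6.7456)<5.3248.$$

Inequality (1.2) now yields

$$M^*\ge0.22639+\frac{(0.9969)^2}{5.3248}>0.413. \tag{4.6}$$

*The upper bound.* Define

$$K_0=\tfrac49g_{1.5},\qquad K_1=\tfrac6{49}(g_{2.5}-g_{1.5}).$$

These kernels are even and nonnegative and have integral $1$. In terms of the original observations, let

$$A_k=\frac{\sum_iK_k(t_i)X_i}{\varepsilon\sum_iK_k(t_i)},\qquad k=0,1.$$

Estimate $f(0)$ by $\varepsilon\delta$, with $\delta$ given by (3.2).

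The design is symmetric, so the term $f'(0)x$ in (0.1) contributes nothing to $EA_k$. The bias of $A_k$ as an estimate of $f(0)/\varepsilon$ is therefore at most

$$\frac{\sum_iK_k(t_i)t_i^2/2}{\sum_iK_k(t_i)}$$

in absolute value, uniformly over the class. By (4.1) and (4.2), this bound tends to the constant $b_k$ of (3.1). The covariances of $A_0$ and $A_1$ do not depend on $f$. They tend to $\langle K_k,K_l\rangle$, which are also the values in (3.1).

The risk of $\delta$ is a continuous function of the two biases and the covariance matrix alone. Uniform continuity on compact sets and (3.3) give

$$M^{**}\le0.42025<0.4203. \tag{4.7}$$

Inequalities (4.6) and (4.7) prove (0.2).

*Summary.* Table 2 compares the bounds.

TABLE 2
*Asymptotic bounds on $n^{4/5}B^{-2/5}M_n$*

| Method | Lower | Upper |
|---|---|---|
| Hardest linear family | 0.352 | |
| One curve (Brown and Low) | 0.361 | |
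| Four parallel curves, (4.6) | **0.413** | |
| Estimator (3.2), (4.7) | | **0.4203** |
| Best linear estimator | | 0.4364 |

For large $n$, the minimax risk is between $94.6\%$ and $96.4\%$ of the maximum risk of the best linear estimator. On the root mean square scale, the efficiency of that estimator lies between $97.2\%$ and $98.2\%$. The corresponding guarantee in Fan (1993) is $89.6\%$. The estimator built from (3.2) is asymptotically within $1.8\%$ of minimax.

We do not determine $M^*$ exactly. The upper bound also applies to the subclass of (0.1) in which $f'$ is Lipschitz with constant $B$. The proof of the lower bound does not, because the functions in the prior have corners.

*Postscript.* Brown and Low conjectured that the rectangles of Donoho, Liu and MacGibbon (1990) could improve on $0.361$. Our prior is not a product prior on a rectangle, but the plateau functions also confirm this conjecture.

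Let $\bar\psi=\psi_{1.5,3.3}$ and $\bar\phi=g_{1.5}-2.25\,\bar\psi/\|\bar\psi\|^2$. These functions are orthogonal, and

$$\|\bar\psi\|^2=4.4419,\qquad \|\bar\phi\|^2=0.8853,\qquad \bar\phi(0)=0.6185.$$

Checking the knots as before shows that the rectangle $\{x\bar\phi+z\bar\psi:|x|\le1,\ |z|\le4.8\}$ satisfies (4.3).

Let $M(L)$ be the minimax risk for a normal mean in $[-L,L]$ with unit variance. Independent least favorable priors on the two sides of the rectangle have Bayes risk

$$\frac{\bar\phi(0)^2M(\|\bar\phi\|)}{\|\bar\phi\|^2}+\frac{M(4.8\|\bar\psi\|)}{\|\bar\psi\|^2}\ \ge\ \bar\phi(0)^2M(1)+\frac{M(10)}{\|\bar\psi\|^2},$$

since $M(L)$ increases and $M(L)/L^2$ decreases. The values $M(1)=0.450$ and $M(10)=0.945$ in Table 1 of Brown and Low (1991) make the right side larger than $0.38$.
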